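\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\re}{Re}
\newcommand{\Par}{{\scriptscriptstyle\mathsf{P}}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\title[Partial trace nearness in Schatten norms]{Partial trace nearness in Schatten norms\\ and a sharp Grothendieck inequality}
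\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The prescribed partial trace problem minimizes $\|A-(B_1\otimes B_2)X(C_1\otimes C_2)\|$ over those $X$ that satisfy $\tr_\Par(X(W\otimes I))=\lambda W$ for some $W\ne0$. It has a closed-form solution in the Frobenius norm. We ask how well it can be solved in polynomial time in the Schatten $p$-norm. For complex matrices, nonsingular multipliers, and every $p\in(2,\infty]$, the answer is a factor of exactly $2^{1-2/p}$: any larger factor is achievable and any smaller one is NP-hard. More generally, we show that $2^{1/q-1/p}$ is the approximation threshold for the Schatten $p\to q$ norm of a linear map on matrices whenever $q\le2\le p$, a result previously known only for exponents $1$, $2$, $\infty$. The algorithm rounds a log-determinant relaxation by running Schur's recursion in two opposite orders. As a by-product we obtain the exact complex Gaussian cotype~$2$ constants of the Schatten classes.
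\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Generalized matrix nearness problems, which minimize $\|A-BXC\|$ under a constraint on $X$, were studied in the Frobenius norm in \cite{LL}. Wang, Li, and Lim \cite{WLL} extended them to Schatten norms and to constraints involving Kronecker products. One of their new problems is the \emph{prescribed partial trace problem}
\begin{equation}\label{eq:main}
\min\bigl\{\|A-(B_1\otimes B_2)X(C_1\otimes C_2)\|_p : \tr_\Par(X(W\otimes I))=\lambda W\text{ for some }W\ne0\bigr\},
\end{equation}
where $\|\cdot\|_p$ is the Schatten $p$-norm. They solve it in closed form for $p=2$. For other $p$ they propose an iteration, without a bound on its running time.

The model for \eqref{eq:main} is the nearest matrix with a prescribed eigenvalue. With nonsingular multipliers, that problem is solved in all Schatten norms at once by one singular value decomposition. This suggests a question that does not seem to have been asked:
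\begin{quote}
\emph{How closely can \eqref{eq:main} be solved in polynomial time, and how does this depend on $p$?}
\end{quote}
We answer it for $p\ge2$. We take $A,X\in\C^{n^2\times n^2}$, $\lambda\in\C$, and nonsingular $B_1,B_2,C_1,C_2\in\C^{n\times n}$. Real matrices are treated in Section~\ref{sec:cons}.

\begin{theorem}[Threshold for partial trace nearness]\label{thm:main}
Fix $p\in(2,\infty]$ and $\epsilon>0$.
\begin{enumerate}[\upshape(a)]
\item The minimum in \eqref{eq:main} can be approximated within a factor $2^{1-2/p}+\epsilon$ in deterministic polynomial time. A feasible $X$ achieving this factor can be found in randomized polynomial time.
\item Approximating the minimum within a factor $2^{1-2/p}-\epsilon$ is NP-hard, even when $B_1=B_2=C_1=C_2=I$ and $\lambda$ is fixed.
\end{enumerate}
\end{theorem}

The threshold thus rises continuously from $1$ for the Frobenius norm, through $\sqrt2$ at $p=4$, to $2$ for the spectral norm. The three parts of the proof are described below.

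\subsection{Closed-form reduction}

In Section~\ref{sec:closed} we show that the minimum in \eqref{eq:main} is $1/\|\Psi\|_{p\to p'}$ for an explicit linear map $\Psi$ on $\C^{n\times n}$, where
\[
\|\Psi\|_{p\to q}\coloneqq\max_{\|X\|_p=1}\|\Psi(X)\|_q,\qquad \frac1p+\frac1{p'}=1.
\]
This is an analog of the Gastinel--Kahan theorem on the distance to singularity \cite{Kahan}. A similar link underlies the NP-hardness of robust nonsingularity \cite{PR}. It reduces Theorem~\ref{thm:main} to the case $q=p'$ of the following result.

\begin{theorem}[Threshold for mixed Schatten norms]\label{thm:norm}
Fix $1\le q\le2\le p\le\infty$ with $p\ne q$, and $\epsilon>0$.
\begin{enumerate}[\upshape(a)]
\item Given a linear map $\Psi$ on $\C^{n\times n}$, one can approximate $\|\Psi\|_{p\to q}$ within a factor $2^{1/q-1/p}+\epsilon$ in deterministic polynomial time. In randomized polynomial time one can find $X,Y\ne0$ with
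\[
(2^{1/q-1/p}+\epsilon)\,|\tr(\Psi(X)Y)|\ge\|\Psi\|_{p\to q}\|X\|_p\|Y\|_{q'}.
\]
\item Approximating $\|\Psi\|_{p\to q}$ within a factor $2^{1/q-1/p}-\epsilon$ is NP-hard, even for invertible $\Psi$.
\end{enumerate}
\end{theorem}

The case $(p,q)=(\infty,1)$ is the noncommutative Grothendieck problem, and its history is as follows. Pisier \cite{Pisier} proved the underlying inequality, Haagerup \cite{Haagerup} obtained the constant $2$, and Haagerup and Itoh \cite{HI} showed it to be sharp. Naor, Regev, and Vidick \cite{NRV} turned it into an algorithm, and Bri\"et, Regev, and Saket \cite{BRS} proved matching hardness. These works also settle $(2,1)$ and $(\infty,2)$.

For the other exponents, there are Grothendieck inequalities with nonsharp constants \cite{LP,LX} and constant-factor algorithms \cite{BLN}. Completely positive maps are tractable in this range \cite{KFR}. To our knowledge the threshold for general maps was not known for any other pair $(p,q)$. For vector norms with $q<2<p$, the upper and lower bounds in \cite{BGGLT} do not match.

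\subsection{Nonexistence of better approximations}

The lower bound is proved in Section~\ref{sec:hard}. It is the easier half, since it follows from the instances of \cite{BRS} by H\"older's inequality. The same reduction was adapted to vector $p\to q$ norms in \cite{BGGLT}.

\subsection{Approximation algorithm}

The main contribution is the matching upper bound in Section~\ref{sec:approx}. The direct Schatten analog of the semidefinite relaxation in \cite{NRV} does not give it (Example~\ref{ex:gap}). We instead prove a refinement of Haagerup's inequality that keeps track of $-\log\det(I-X^*X)$ as well as the spectral norm (Theorem~\ref{thm:round}). Every Schatten $p$-norm with $2<p<\infty$ can be assembled from rescaled copies of this one function with arbitrarily small loss. A single rounding scheme therefore serves all $p$.

Several ingredients have scalar ancestors. Blei \cite{Blei} proved Grothendieck's inequality by constructing bounded functions with prescribed Fourier coefficients, and Fournier \cite{F79} produced such functions, with the sharp constant $\sqrt2$, by Schur's algorithm. Fournier later remarked that it was not known how far such dual methods extend to operator-valued functions \cite[Remark~1.4]{F14}. For matrices, one bounded function with prescribed coefficients and constant $\sqrt2$ is provided by Haagerup and Musat \cite{HM}. We need two such functions with orthogonal remainders, together with a sharp bound on their log-determinants.

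\section{Conventions and notations}

For a matrix $X$ with singular values $\sigma_i(X)$, we write $\|X\|_p$ for its Schatten $p$-norm. For a vector $a$, we write $|a|_p$ for its usual $p$-norm. The Loewner order is $\preceq$. We use the H\"older, von Neumann, and Clarkson--McCarthy inequalities and Riesz--Thorin interpolation for Schatten norms; see \cite{Simon}.

The partial trace is the linear map with $\tr_\Par(Y\otimes Z)=\tr(Y)Z$. For $X\in\C^{n^2\times n^2}$, define a linear map $\Phi_X$ on $\C^{n\times n}$ by
\[
\Phi_X(W)\coloneqq\tr_\Par(X(W\otimes I)),\qquad\text{so that}\qquad\Phi_{Y\otimes Z}(W)=\tr(YW)Z.
\]
Every linear map on $\C^{n\times n}$ is $\Phi_X$ for exactly one $X$.

For a list $\bX=(X_1,\dots,X_d)$ in $\C^{n\times n}$, put
\[
D(\bX)\coloneqq\diag\Bigl(\sum\nolimits_jX_jX_j^*,\ \sum\nolimits_jX_j^*X_j\Bigr),\qquad
h(\bX)\coloneqq-\tfrac12\log\det\bigl(I-D(\bX)\bigr),
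\]
with $h(\bX)=\infty$ unless $D(\bX)\prec I$. For a single matrix with $\|X\|_\infty<1$ this reads
\[
h(X)=-\log\det(I-X^*X).
\]

Expectations are over the uniform distribution on the torus $\T^N$ unless stated otherwise. The \emph{spectrum} of a continuous function on $\T^N$ is the set of $\nu\in\mathbb{Z}^N$ for which its Fourier coefficient at $z^\nu$ is nonzero.

In statements about complexity, inputs have entries in $\mathbb{Q}[i]$, the exponents are fixed and either rational or infinite, and $\epsilon$ is fixed. Approximating $v\ge0$ within a factor $K$ means returning a number in $[v,Kv]$. Randomized algorithms succeed with probability at least $\frac12$.

\section{Closed-form reduction}\label{sec:closed}

Write $B=B_1\otimes B_2$ and $C=C_1\otimes C_2$, and let
\begin{equation}\label{eq:Theta}
\Theta(W)\coloneqq\Phi_A(W)-\lambda B_2C_1WB_1C_2 .
\end{equation}

\begin{proposition}[Distance formula]\label{prop:dist}
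Let $p\in[1,\infty]$. If $\Theta$ is singular, then $B^{-1}AC^{-1}$ is feasible for \eqref{eq:main} and the minimum is zero. Otherwise the minimum is $1/\|\Theta^{-1}\|_{p\to p'}$. In that case, whenever $\zeta\coloneqq\tr(\Theta^{-1}(Z)Y)\ne0$, the matrix
\begin{equation}\label{eq:feas}
X=B^{-1}\bigl(A-\zeta^{-1}\,Y\otimes Z\bigr)C^{-1}
\end{equation}
is feasible and has objective value $\|Y\|_p\|Z\|_p/|\zeta|$.
\end{proposition}

\begin{proof}
Checking on Kronecker products gives $\Phi_{BXC}(W)=B_2\Phi_X(C_1WB_1)C_2$. With $E=A-BXC$ and $W'=C_1WB_1$, we therefore have
\[
\Theta(W)-\Phi_E(W)=B_2\bigl(\Phi_X(W')-\lambda W'\bigr)C_2 .
\]
So $X$ is feasible if and only if $\Theta-\Phi_E$ is singular. This proves the first claim.

Now let $\Theta$ be invertible. For all $W$ and $V$,
\[
|\tr(\Phi_E(W)V)|=|\tr(E(W\otimes V))|\le\|E\|_p\|W\|_{p'}\|V\|_{p'} .
\]
If $\Theta(W)=\Phi_E(W)$ with $W\ne0$, it follows that
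\[
\|\Theta(W)\|_p\le\|E\|_p\|W\|_{p'}\le\|E\|_p\|\Theta^{-1}\|_{p\to p'}\|\Theta(W)\|_p,
\]
which is the lower bound. For $E=\zeta^{-1}Y\otimes Z$ and $W=\Theta^{-1}(Z)$, we have $\Phi_E(W)=Z=\Theta(W)$, so \eqref{eq:feas} is feasible. The maximum of $|\zeta|$ over $\|Y\|_p=\|Z\|_p=1$ is $\|\Theta^{-1}\|_{p\to p'}$, so the lower bound is attained.
\end{proof}

Since $1/p'-1/p=1-2/p$, Theorem~\ref{thm:main}(a) follows from Theorem~\ref{thm:norm}(a) with $\Psi=\Theta^{-1}$. Conversely, given an invertible $\Psi$, take identity multipliers and the $A$ with $\Phi_A=\Psi^{-1}+\lambda\,\mathrm{id}$. Then $\Theta^{-1}=\Psi$, so Theorem~\ref{thm:main}(b) follows from Theorem~\ref{thm:norm}(b).

\section{Hardness of approximation}\label{sec:hard}

We first recall the construction in \cite{BRS}. Let $J_1,\dots,J_k$ be pairwise anticommuting Hermitian unitary matrices with entries in $\{0,\pm1,\pm i\}$, and let $J(b)=\sum_jb_jJ_j$ for $b\in\C^k$. Then $J(b)^2=(\sum_jb_j^2)I$ and $J(b)^*J(b)+J(b)J(b)^*=2|b|_2^2I$. Hence $J(b)^*J(b)$ has the eigenvalues
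\begin{equation}\label{eq:cliff}
|b|_2^2\pm\Bigl(|b|_2^4-\bigl|\textstyle\sum_jb_j^2\bigr|^2\Bigr)^{1/2}.
\end{equation}
They have equal multiplicities, because their mean is $|b|_2^2$.

Let $f(a)$ be the direct sum of $J(w_1a_1,\dots,w_ka_k)$ over $w\in\{\pm1,\pm i\}^k$. The map $f$ sends standard basis vectors to unitary matrices and is an isometry into the normalized Frobenius norm. By \eqref{eq:cliff} and Jensen's inequality, the normalized trace norm of $f(a)$ is at most $((|a|_2^2+|a|_4^2)/2)^{1/2}$.

The reduction in \cite[Section~3.1]{BRS} produces, for a suitable constant $k$, a subspace of tuples $(a_v)$ of vectors in $\C^k$, defined by integer linear equations. Let $\mathbb{V}$ consist of the corresponding block diagonal matrices with blocks $f(a_v)$. The completeness and soundness of that reduction \cite[Lemmas~3.2 and~3.3]{BRS} then take the following form.

\begin{theorem}[Bri\"et--Regev--Saket]\label{thm:BRS}
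Fix $\delta>0$. Given a basis of a subspace $\mathbb{V}\subseteq\C^{n\times n}$, it is NP-hard to distinguish between the following cases:
\begin{enumerate}[\upshape(i)]
\item $\mathbb{V}$ contains a unitary matrix;
\item $\|X\|_1^2\le(\frac12+\delta)\,n\,\|X\|_2^2$ for all $X\in\mathbb{V}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:norm}(b)]
Let $\Pi$ be the orthogonal projection onto $\mathbb{V}$, and take $\delta$ rational. The map $\Psi=\Pi+\delta\,\mathrm{id}$ is invertible and computable in polynomial time. Put $e=1/q-1/p$. In case (i), evaluating at the unitary matrix gives $\|\Psi\|_{p\to q}\ge n^e$.

In case (ii), for $X\in\mathbb{V}$ and $r\in[1,2]$,
\[
\|X\|_r\le\|X\|_1^{2/r-1}\|X\|_2^{2-2/r}\le\bigl((\tfrac12+\delta)n\bigr)^{1/r-1/2}\|X\|_2 .
\]
Since $\Pi$ is idempotent and self-adjoint,
\[
\|\Pi\|_{p\to q}\le\|\Pi\|_{2\to q}\|\Pi\|_{2\to p'}\le\bigl((\tfrac12+\delta)n\bigr)^e.
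\]
Also $\|\mathrm{id}\|_{p\to q}=n^e$. So $\|\Psi\|_{p\to q}\le((\frac12+\delta)^e+\delta)n^e$, and the ratio between the two cases tends to $2^e$ as $\delta\to0$.
\end{proof}

\section{Approximate solutions}\label{sec:approx}

The relaxation of $\|\Psi\|_{\infty\to1}$ in \cite{NRV} maximizes $\re\sum_j\tr(\Psi(X_j)Y_j)$ over lists with $D(\bX)\preceq I$ and $D(\bY)\preceq I$. For finite $p$ one would first try to bound the two diagonal blocks of $D$ by $1$ in the Schatten $p/2$-norm. This does not reach the threshold.

\begin{example}\label{ex:gap}
Let $2<p<\infty$, and let $\Psi$ be the orthogonal projection onto the matrices $X(c)=\bigl[\begin{smallmatrix}0&c^{\mathsf T}\\c&0\end{smallmatrix}\bigr]$, $c\in\C^d$. The nonzero singular values of $X(c)$ are $|c|_2$ and $|c|_2$, so $\|\Psi\|_{p\to p'}=2^{1-2/p}$. Take $X_j=Y_j=X(e_j)/\sqrt d$. The objective equals $2$, and both blocks of $D$ equal $\diag(1,I/d)$, whose Schatten $p/2$-norm tends to $1$ as $d\to\infty$. So this relaxation loses a factor of at least $2^{2/p}$, which exceeds $2^{1-2/p}$ when $p<4$.
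\end{example}

\subsection{Rounding by Schur's recursion}\label{sec:schur}

Our aim is to replace a list $\bX$ by one random contraction, at the price of halving correlations but with the benefit of halving $h$. We need three lemmas. Define
\[
\Lambda\coloneqq\{\nu\in\mathbb{Z}^N:\text{the first nonzero entry of $\nu$ is negative and the last is positive}\}.
\]
Note that $\Lambda$ is disjoint from $-\Lambda$ and contains none of the vectors $0$ and $\pm e_k$. Part (b) of the first lemma is a form of the Szeg\H{o}--Verblunsky identity; compare \cite{DPS}.

\begin{lemma}[Schur recursion]\label{lem:schur}
Let $K_1,\dots,K_N\in\C^{n\times n}$. Set $U_0=V_0=I$ and
\begin{equation}\label{eq:UV}
U_k=U_{k-1}-K_kV_{k-1}^{-1}K_k^*,\qquad V_k=V_{k-1}-K_k^*U_{k-1}^{-1}K_k,
\end{equation}
and suppose that all $U_k$ and $V_k$ are positive definite. For $z\in\T^N$, set $Z_N=0$ and
\begin{equation}\label{eq:Z}
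Z_{k-1}=z_kK_k+Z_k\bigl(I+\bar z_kV_k^{-1}K_k^*U_{k-1}^{-1}Z_k\bigr)^{-1},\qquad k=N,\dots,1.
\end{equation}
Then $Z_0$ is a well-defined continuous function of $z$, and
\begin{enumerate}[\upshape(a)]
\item $\|Z_0\|_\infty<1$;
\item $\E\,h(Z_0)=-\frac12\log\det\diag(U_N,V_N)$;
\item $Z_0-\sum_kz_kK_k$ has spectrum in $\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
For strict contractions $\Gamma$ and $T$, consider the M\"obius transformation
\begin{align*}
M_\Gamma(T)&\coloneqq\Gamma+(I-\Gamma\Gamma^*)^{1/2}T(I+\Gamma^*T)^{-1}(I-\Gamma^*\Gamma)^{1/2}\\
&\phantom{:}=(I-\Gamma\Gamma^*)^{-1/2}(\Gamma+T)(I+\Gamma^*T)^{-1}(I-\Gamma^*\Gamma)^{1/2}.
\end{align*}
It satisfies the classical identity
\begin{equation}\label{eq:mob}
I-M_\Gamma(T)^*M_\Gamma(T)=G^*(I-T^*T)G,\qquad G=(I+\Gamma^*T)^{-1}(I-\Gamma^*\Gamma)^{1/2},
\end{equation}
which follows on expanding
\[
(I+\Gamma^*T)^*(I-\Gamma^*\Gamma)^{-1}(I+\Gamma^*T)-(\Gamma+T)^*(I-\Gamma\Gamma^*)^{-1}(\Gamma+T)=I-T^*T.
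\]

Set $P_0=Q_0=I$ and
\[
\Gamma_k=P_{k-1}^{-1}K_kQ_{k-1}^{-1},\qquad P_k=P_{k-1}(I-\Gamma_k\Gamma_k^*)^{1/2},\qquad Q_k=(I-\Gamma_k^*\Gamma_k)^{1/2}Q_{k-1}.
\]
If $U_{k-1}=P_{k-1}P_{k-1}^*$ and $V_{k-1}=Q_{k-1}^*Q_{k-1}$, then \eqref{eq:UV} gives
\[
U_k=P_{k-1}(I-\Gamma_k\Gamma_k^*)P_{k-1}^*,\qquad V_k=Q_{k-1}^*(I-\Gamma_k^*\Gamma_k)Q_{k-1}.
\]
By induction, $\|\Gamma_k\|_\infty<1$, $U_k=P_kP_k^*$, and $V_k=Q_k^*Q_k$ for all $k$.

Let $T_N=0$ and $T_{k-1}=M_{z_k\Gamma_k}(T_k)$. These are strict contractions by \eqref{eq:mob}, and
\begin{equation}\label{eq:PTQ}
P_{k-1}T_{k-1}Q_{k-1}=z_kK_k+P_kT_k(I+\bar z_k\Gamma_k^*T_k)^{-1}Q_k .
\end{equation}
Moreover,
\[
Q_k^{-1}\Gamma_k^*P_k^{-1}=Q_{k-1}^{-1}(I-\Gamma_k^*\Gamma_k)^{-1}\Gamma_k^*P_{k-1}^{-1}=V_k^{-1}K_k^*U_{k-1}^{-1}.
\]
So \eqref{eq:PTQ} is the recursion \eqref{eq:Z} for $Z_k=P_kT_kQ_k$. In particular $Z_0=T_0$, which proves (a).

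Taking determinants in \eqref{eq:mob} gives
\[
h(T_{k-1})=h(T_k)+h(\Gamma_k)+2\log\bigl|\det(I+\bar z_k\Gamma_k^*T_k)\bigr|.
\]
The matrix $T_k$ depends only on $z_{k+1},\dots,z_N$, and $w\mapsto\det(I+w\Gamma_k^*T_k)$ has no zero in the closed unit disk. So the last term has mean zero over $z_k$. Hence
\[
\E\,h(Z_0)=\sum\nolimits_kh(\Gamma_k)=-\log\det U_N=-\log\det V_N,
\]
which is (b).

For (c), let $\mathcal{A}_k$ be the uniformly closed span, with matrix coefficients, of the nonconstant monomials in $z_{k+1}^{\pm1},\dots,z_N^{\pm1}$ whose last nonzero exponent is positive. It is closed under products. By \eqref{eq:PTQ},
\[
Z_{k-1}=z_kK_k+Z_k+\sum\nolimits_{m\ge1}(-\bar z_k)^mP_kT_k(\Gamma_k^*T_k)^mQ_k,
\]
and the series converges uniformly. If $Z_k\in\mathcal{A}_k$, then $T_k\in\mathcal{A}_k$, and the $m$th term lies in $\bar z_k^m\mathcal{A}_k$. That term thus belongs to $\mathcal{A}_{k-1}$ and has spectrum in $\Lambda$. Downward induction on $k$ completes the proof.
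\end{proof}

To keep \eqref{eq:UV} positive definite, we will feed it many small copies of the list $\bX$ and compare it with a differential equation. Given $\bX$ with $D\coloneqq D(\bX)\preceq I$, put
\[
H_j=\begin{bmatrix}0&X_j\\X_j^*&0\end{bmatrix},\qquad\mathcal{L}(S)=\sum_{j=1}^dH_jSH_j .
\]
The map $\mathcal{L}$ preserves the Loewner order, and $\mathcal{L}(I)=D$. The trace estimate in the next proof is a special case of an inequality of Buchholz \cite{Buchholz}; we include an argument.

\begin{lemma}[Determinant bound]\label{lem:ode}
The equation $R'=R\,\mathcal{L}(R)R$ with $R(0)=I$ has an increasing Hermitian solution on $[0,\frac12)$, and
\[
I\preceq R(t)\preceq(1-2t)^{-1/2}I,\qquad\log\det R(t)\le-\tfrac12\log\det(I-2tD).
\]
\end{lemma}

\begin{proof}
Define Hermitian matrices by $R_0=I$ and
\[
(k+1)R_{k+1}=\sum\nolimits_{a+b+c=k}R_a\mathcal{L}(R_b)R_c .
\]
The Taylor coefficients $r_k$ of $r(t)=(1-2t)^{-1/2}$ obey the scalar version of this recursion, because $r'=r^3$.

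We may write $\mathcal{L}(S)=H(I\otimes S)H^*$ with $H=[H_1,\dots,H_d]$ and $HH^*=D$. By H\"older's inequality,
\begin{equation}\label{eq:L}
\|\mathcal{L}(S)\|_m\le\|D\|_m\|S\|_\infty,\qquad1\le m\le\infty.
\end{equation}
With $m=\infty$, induction gives $\|R_k\|_\infty\le r_k$. So $R(t)=\sum_kR_kt^k$ converges on $[0,\frac12)$, solves the equation, and satisfies $\|R(t)\|_\infty\le r(t)$. As long as $R\succeq0$ we have $R'\succeq0$, so $R$ increases and $R\succeq I$ throughout.

Now fix an integer $m\ge1$. Since $\tr(\mathcal{L}(S)S')=\tr(S\mathcal{L}(S'))$, the dual of \eqref{eq:L} is $\|\mathcal{L}(S)\|_1\le\|D\|_m\|S\|_{m/(m-1)}$. Interpolating between the two,
\[
\|\mathcal{L}(S)\|_{m/(b+1)}\le\|D\|_m\|S\|_{m/b},\qquad0\le b\le m-1 .
\]
H\"older's inequality and induction now give $\|R_k\|_{m/k}\le r_k\|D\|_m^k$ for $k\le m$. Consequently
\[
\tr\bigl(R_a\mathcal{L}(R_b)\bigr)\le r_ar_b\tr D^m\qquad\text{whenever }a+b=m-1.
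\]
As $r(t)^2=1/(1-2t)$, we have $\sum_{a+b=m-1}r_ar_b=2^{m-1}$. Therefore
\[
\frac{d}{dt}\log\det R=\tr\bigl(R\,\mathcal{L}(R)\bigr)\le\sum_{m\ge1}(2t)^{m-1}\tr D^m=-\frac12\,\frac{d}{dt}\log\det(I-2tD).
\]
Integrating from $0$ finishes the proof.
\end{proof}

Fix an integer $s\ge2$ and set
\begin{equation}\label{eq:param}
N=s^2d,\qquad\kappa=\tfrac12(1-1/s)^2,\qquad\tau=\kappa/s^2,\qquad K_k=\sqrt\tau\,X_{j(k)},
\end{equation}
where $j(k)\in\{1,\dots,d\}$ is congruent to $k$ modulo $d$. Thus $K_1,\dots,K_N$ consists of $s^2$ sweeps through the list.

\begin{lemma}[Positivity]\label{lem:pos}
If $D(\bX)\preceq I$ and the $K_k$ are given by \eqref{eq:param}, then the matrices $S_k\coloneqq\diag(U_k,V_k)$ satisfy $s^{-1/2}I\preceq S_k\preceq I$, and $-\log\det S_N\le h(\bX)$.
\end{lemma}

\begin{proof}
The recursion \eqref{eq:UV} reads $S_k=S_{k-1}-\tau H_{j(k)}S_{k-1}^{-1}H_{j(k)}$. Let $\theta=\frac12(1-1/s)$, $t_i=i\theta/s^2$, and $S(t)=R(t)^{-1}$. Then $S'=-\mathcal{L}(R)$, and on $[0,\theta]$ we have $R\preceq s^{1/2}I$ and $S\succeq s^{-1/2}I$. For $0\le i<s^2$, integration gives
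\[
\frac{\theta}{s^2}\,\mathcal{L}(R(t_i))\preceq S(t_i)-S(t_{i+1})\preceq\frac{\theta}{s^2}\,s^{1/2}I\preceq\frac1s\,S(t_{i+1}).
\]
The outer right inequality yields $R(t_i)\succeq(1-1/s)R(t_{i+1})$. Substituting this on the left,
\begin{equation}\label{eq:sub}
S(t_i)-\tau\mathcal{L}(R(t_{i+1}))\succeq S(t_{i+1}).
\end{equation}

Suppose that $S_{id}\succeq S(t_i)$, which holds for $i=0$. Let $1\le j\le d$, and suppose that $S_k\succeq S(t_{i+1})$ for $id\le k<id+j$. Then $S_k^{-1}\preceq R(t_{i+1})$ for these $k$, so \eqref{eq:sub} gives
\[
S_{id+j}\succeq S(t_i)-\tau\sum\nolimits_{j'\le j}H_{j'}R(t_{i+1})H_{j'}\succeq S(t_{i+1}).
\]
By induction on $j$ and then on $i$, all $S_k$ satisfy $S(\theta)\preceq S_k\preceq I$. Finally, Lemma~\ref{lem:ode} and $2\theta<1$ give $-\log\det S_N\le\log\det R(\theta)\le h(\bX)$.
\end{proof}

Let $F_+(\bX)$ be the function $Z_0$ of Lemma~\ref{lem:schur} for the coefficients \eqref{eq:param}. Let $F_-(\bX)$ be the same function for the reversed coefficients $K_N,\dots,K_1$, evaluated at $(\bar z_N,\dots,\bar z_1)$.

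\begin{theorem}[Rounding]\label{thm:round}
Let $\bX$ and $\bY$ be lists of length $d$ with $D(\bX)\preceq I$ and $D(\bY)\preceq I$. Then
\[
\|F_\pm(\bX)\|_\infty<1,\qquad\E\,h(F_\pm(\bX))\le\tfrac12h(\bX),\qquad\E\,F_+(\bX)\otimes F_-(\bY)=\kappa\sum_{j=1}^dX_j\otimes Y_j .
\]
\end{theorem}

\begin{proof}
The first two claims follow from Lemmas~\ref{lem:schur} and~\ref{lem:pos}, since reversing a list does not change $D$. Reversing and negating the entries of $\nu$ maps $\Lambda$ to itself. So by Lemma~\ref{lem:schur}(c), both
\begin{equation}\label{eq:rem}
F_+(\bX)-\sqrt\tau\sum\nolimits_kz_kX_{j(k)}\qquad\text{and}\qquad F_-(\bY)-\sqrt\tau\sum\nolimits_k\bar z_kY_{j(k)}
\end{equation}
have spectrum in $\Lambda$. Now $\E\,z^\nu z^\mu=0$ unless $\nu=-\mu$, and $-\Lambda$ contains neither an element of $\Lambda$ nor any $\pm e_k$. By Parseval's identity, only the linear terms contribute to the expectation. They give $s^2\tau\sum_jX_j\otimes Y_j$.
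\end{proof}

Letting $s\to\infty$ in the first and third claims already reproves Haagerup's inequality with constant $2$. The second claim is what we need for finite $p$.

\subsection{Schatten norms from log-determinants}\label{sec:weights}

We now write $\|\cdot\|_p^p$, up to an arbitrarily small error, as an infimal convolution of rescaled copies of $h$.

\begin{lemma}[Weights]\label{lem:weights}
Fix $p\in(2,\infty)$ and $\epsilon\in(0,1)$. There are $L=O(\log n)$ and positive rational numbers $\omega_l,\alpha_l\le n^{O(1)}$, $|l|\le L$, computable in polynomial time, with the following properties.
\begin{enumerate}[\upshape(a)]
\item For all $Z_l\in\C^{n\times n}$, we have $\bigl\|\sum_l\alpha_lZ_l\bigr\|_p^p\le p\sum_l\omega_lh(Z_l)$.
\item For each $W\in\C^{n\times n}$, there are $Z_l$ with
\[
p\sum\nolimits_l\omega_lh(Z_l)\le1,\qquad\re\tr\Bigl(W\sum\nolimits_l\alpha_lZ_l\Bigr)\ge(1-\epsilon)\|W\|_{p'} .
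\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $w\ge0$, let $\phi(w)=\max_{0\le u<1}\{2uw+\log(1-u^2)\}$. This function is nondecreasing, positive for $w>0$, and at most $\min(w^2,2w)$. By von Neumann's trace inequality,
\begin{equation}\label{eq:fenchel}
2\re\tr(WZ)\le h(Z)+\sum\nolimits_i\phi(\sigma_i(W)),
\end{equation}
and for each $W$ some $Z$ attains equality. Since $1<p'<2$, the constant $c=p'\int_0^\infty\phi(1/t)t^{p'-1}\,dt$ is finite and positive. By scaling,
\[
\frac1c\int_0^\infty\phi(w/t)\,t^{p'-1}\,dt=\frac{w^{p'}}{p'} .
\]
For a rational $\beta>1$, put
\[
\omega_l=\frac1c\int_{\beta^{l-1}}^{\beta^l}t^{p'-1}\,dt,\qquad\psi(w)=\sum_{|l|\le L}\omega_l\,\phi(w/\beta^l).
\]
For $t\in[\beta^{l-1},\beta^l]$ we have $\phi(w/(\beta t))\le\phi(w/\beta^l)\le\phi(w/t)$. Hence $\psi(w)\le w^{p'}/p'$ for all $w\ge0$. Bounding the two omitted tails with $\phi(w)\le\min(w^2,2w)$, we also get
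\[
\psi(w)\ge\frac{(w/\beta)^{p'}}{p'}-O\bigl(\beta^{-L(p'-1)}+\beta^{-L(2-p')}\bigr),\qquad0\le w\le1.
\]
Given a constant $\delta>0$, we may therefore choose a constant $\beta$ and $L=O(\log n)$ so that
\begin{equation}\label{eq:psi}
\sum\nolimits_i\psi(\sigma_i(W))\ge1/p'-\delta\qquad\text{whenever }\|W\|_{p'}=1.
\end{equation}
Rounding each $\omega_l$ down by a small constant relative error preserves the upper bound on $\psi$, and preserves \eqref{eq:psi} if that was arranged with $\delta/2$. So we may take the $\omega_l$ rational.

Put $\alpha_l=2\omega_l/\beta^l$ and $Z=\sum_l\alpha_lZ_l$. Applying \eqref{eq:fenchel} to $W/\beta^l$ and $Z_l$, and summing with weights $\omega_l$,
\begin{equation}\label{eq:sum}
\re\tr(WZ)\le\sum\nolimits_l\omega_lh(Z_l)+\sum\nolimits_i\psi(\sigma_i(W)).
\end{equation}
The last sum is at most $\|W\|_{p'}^{p'}/p'$. Moving it to the left and maximizing over $W$ proves (a).

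For (b), let $\|W\|_{p'}=1$, choose the $Z_l$ to give equality in \eqref{eq:sum}, and let $\gamma=p\sum_l\omega_lh(Z_l)$. By (a) and \eqref{eq:psi},
\[
\gamma^{1/p}\ge\re\tr(WZ)\ge\gamma/p+1/p'-\delta .
\]
The convex function $\gamma/p+1/p'-\gamma^{1/p}$ is positive except at $\gamma=1$. So if $\delta$ is small enough in terms of $p$ and $\epsilon$, then $|\gamma-1|\le\epsilon/2$ and $\re\tr(WZ)\ge1-\epsilon/2$. Since $h(tZ_l)\le t\,h(Z_l)$ for $t\in[0,1]$, dividing every $Z_l$ by $1+\epsilon/2$ proves (b).
\end{proof}

\subsection{Algorithm for nearness in Schatten norms}\label{sec:alg}

Let $2<p<\infty$. An array of matrices $(X_{lj})$, with rows $\bX_l=(X_{l1},\dots,X_{ld})$ for $|l|\le L$, is called \emph{$p$-admissible} if
\begin{equation}\label{eq:adm}
p\sum\nolimits_l\omega_lh(\bX_l)\le1 .
\end{equation}
For $p=\infty$ and $p=2$ we use a single row with $\alpha_0=1$, and replace \eqref{eq:adm} by $D(\bX_0)\preceq I$ and by $\sum_j\|X_{0j}\|_2^2\le1$ respectively. In all cases $D(\bX_l)\preceq I$. Write $\widehat X_j=\sum_l\alpha_lX_{lj}$.

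Our relaxation of $\|\Psi\|_{p\to q}$ is
\begin{equation}\label{eq:relax}
\val(\Psi)\coloneqq\max\Bigl\{\re\sum\nolimits_j\tr\bigl(\Psi(\widehat X_j)\widehat Y_j\bigr):(X_{lj})\text{ is $p$-admissible},\ (Y_{lj})\text{ is $q'$-admissible}\Bigr\},
\end{equation}
where $d$ is arbitrary and each array uses the weights for its own exponent.

This is a convex program. Let $u_j$ be the vector listing the entries of $X_{lj}$ and the conjugated entries of $Y_{lj}$ for all $l$, and let $G=\sum_ju_ju_j^*$. Then $G$ has order $O(n^2\log n)$, and every positive semidefinite matrix of that order arises in this way. The objective and all $D(\bX_l)$, $D(\bY_l)$ are linear in $G$, and $-\log\det$ is convex.

\begin{theorem}[Grothendieck inequality for Schatten norms]\label{thm:GT}
For $1\le q\le2\le p\le\infty$ and every linear map $\Psi$ on $\C^{n\times n}$,
\[
(1-\epsilon)^2\|\Psi\|_{p\to q}\le\val(\Psi)\le2^{1/q-1/p}\|\Psi\|_{p\to q}.
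\]
\end{theorem}

\begin{proof}
For the lower bound take $d=1$. Choose $Y$ with $\|Y\|_{q'}=1$ so that the functional $X\mapsto\tr(\Psi(X)Y)$ has norm $\|\Psi\|_{p\to q}$ with respect to $\|\cdot\|_p$. Lemma~\ref{lem:weights}(b), whose conclusion is trivial for the exponents $2$ and $\infty$, gives a $p$-admissible column with $\|\Psi(\widehat X_1)\|_q\ge(1-\epsilon)\|\Psi\|_{p\to q}$. Apply it again, with exponent $q'$, to $W=\Psi(\widehat X_1)$.

For the upper bound, take admissible arrays with objective value $v$. Using the same $z\in\T^N$ throughout, put
\begin{equation}\label{eq:tilde}
\widetilde X=\sum\nolimits_l\alpha_lF_+(\bX_l),\qquad\widetilde Y=\sum\nolimits_l\alpha_lF_-(\bY_l).
\end{equation}
When an exponent equals $2$, we replace the corresponding $F_\pm$ by its linear part in \eqref{eq:rem}, which does not affect the last identity of Theorem~\ref{thm:round}. By that identity and bilinearity,
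\begin{equation}\label{eq:corr}
\E\re\tr\bigl(\Psi(\widetilde X)\widetilde Y\bigr)=\kappa v .
\end{equation}
For $2<p<\infty$, Lemma~\ref{lem:weights}(a) and Theorem~\ref{thm:round} give
\[
\E\|\widetilde X\|_p^p\le p\sum\nolimits_l\omega_l\,\E\,h(F_+(\bX_l))\le\frac p2\sum\nolimits_l\omega_lh(\bX_l)\le\frac12 .
\]
For $p=2$ we have $\E\|\widetilde X\|_2^2\le\kappa\le\frac12$, and for $p=\infty$ we have $\|\widetilde X\|_\infty\le1$. The same applies to $\widetilde Y$. So in all cases
\begin{equation}\label{eq:moment}
\bigl(\E\|\widetilde X\|_p^2\bigr)^{1/2}\le2^{-1/p},\qquad\bigl(\E\|\widetilde Y\|_{q'}^2\bigr)^{1/2}\le2^{-1/q'} .
\end{equation}
By \eqref{eq:corr} and the Cauchy--Schwarz inequality, $\kappa v\le2^{-1/p-1/q'}\|\Psi\|_{p\to q}$. Letting $s\to\infty$, so that $\kappa\to\frac12$, gives $v\le2^{1/q-1/p}\|\Psi\|_{p\to q}$.
\end{proof}

The proof is constructive. Combined with Proposition~\ref{prop:dist}, it gives Algorithm~\ref{alg}.

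\begin{algorithm}[htb]
\caption{Prescribed partial trace nearness in Schatten norms}\label{alg}
\begin{algorithmic}[1]
\Require $A$, nonsingular $B_1,B_2,C_1,C_2$, $\lambda$, $p\in(2,\infty]$;
\State form $\Theta$ by \eqref{eq:Theta}; if it is singular, return $B^{-1}AC^{-1}$;
\State solve \eqref{eq:relax} for $\Psi=\Theta^{-1}$ and $q=p'$, and factor $G$ into admissible arrays;
\State for polynomially many random $z\in\T^N$, compute $\widetilde X,\widetilde Y$ by \eqref{eq:UV}, \eqref{eq:Z}, \eqref{eq:tilde};
\State keep the pair that maximizes $|\zeta|/(\|\widetilde X\|_p\|\widetilde Y\|_p)$, where $\zeta=\tr(\Psi(\widetilde X)\widetilde Y)$;
\Ensure $X=B^{-1}(A-\zeta^{-1}\widetilde Y\otimes\widetilde X)C^{-1}$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:norm}(a)]
We may assume $\Psi\ne0$ and rescale so that its largest coefficient has modulus between $1$ and $2$. Then $1\le\|\Psi\|_{p\to q}\le n^{O(1)}$.

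The feasible matrices $G$ form a convex body. It lies in a ball of radius $n^{O(1)}$, because $D(\bX_l)\preceq I$ and $D(\bY_l)\preceq I$. It contains a ball of radius $n^{-O(1)}$ about a small multiple of $I$. Weak membership is decided by testing semidefiniteness and evaluating logarithms of rational determinants. The ellipsoid method \cite[Section~4.3]{GLS} therefore finds a nearly optimal $G$ in polynomial time. Move it slightly toward the interior point and factor it to sufficient precision. This yields admissible arrays with $d=O(n^2\log n)$ and value $v\ge(1-\epsilon)\val(\Psi)$. By Theorem~\ref{thm:GT},
\[
(1-\epsilon)^3\|\Psi\|_{p\to q}\le v\le2^{1/q-1/p}\|\Psi\|_{p\to q},
\]
which gives the deterministic claim after adjusting $\epsilon$.

Take $s=\lceil1/\epsilon\rceil$, so that $2\kappa\ge(1-\epsilon)^2$. Put
\[
a=\|\widetilde X\|_p\|\widetilde Y\|_{q'},\qquad b=\re\tr\bigl(\Psi(\widetilde X)\widetilde Y\bigr),\qquad\xi=b-(1-\epsilon)\,2^{1/p+1/q'}\kappa v\,a .
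\]
By \eqref{eq:corr} and \eqref{eq:moment}, $\E\,\xi\ge\epsilon\kappa v$. Also $\xi\le a\|\Psi\|_{p\to q}\le n^{O(1)}v$ for every $z$. Hence $\xi\ge\epsilon\kappa v/2$ with probability at least $n^{-O(1)}$. On this event $a>0$ and
\[
b/a\ge(1-\epsilon)^6\,2^{1/p-1/q}\|\Psi\|_{p\to q}.
\]
Polynomially many samples thus suffice.

It remains to check that finite precision is enough. By Lemma~\ref{lem:pos}, $s^{-1/2}I\preceq U_k,V_k\preceq I$, and hence $\|\Gamma_k\|_\infty^2\le1-s^{-1/2}$. So all matrices and inverses in \eqref{eq:UV} and \eqref{eq:Z} have spectral norms bounded in terms of $s$. Small errors, including those in the $z_k$, therefore grow by at most a constant factor per step. As there are $O(N)$ steps, polynomially many bits give $\widetilde X$ and $\widetilde Y$ to any inverse polynomial accuracy. The margin $\epsilon\kappa v/2$ absorbs this error.
\end{proof}

This completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:norm}. Rounding errors do not affect feasibility in Algorithm~\ref{alg}, since \eqref{eq:feas} is exactly feasible for any rational pair with $\zeta\ne0$.

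\section{Two consequences}\label{sec:cons}

\subsection{Cotype of Schatten classes}

The threshold also has a geometric meaning that involves no complexity assumption. The Schatten classes with $q\le2$ have cotype $2$ \cite{TJ}. We can identify the constant, which for $q=1$ is the known value from \cite{HM}.

\begin{corollary}[Exact cotype constant]\label{cor:cotype}
Let $1\le q<2$, and let $g_1,\dots,g_d$ be independent standard complex Gaussian variables. For all $W_1,\dots,W_d\in\C^{n\times n}$,
\[
\Bigl(\sum\nolimits_j\|W_j\|_q^2\Bigr)^{1/2}\le2^{1/q-1/2}\Bigl(\E\Bigl\|\sum\nolimits_jg_jW_j\Bigr\|_q^2\Bigr)^{1/2}.
\]
No smaller constant works for all $n$ and $d$.
\end{corollary}

\begin{proof}
Let $p=q'$ and normalize $\sum_j\|W_j\|_q^2=1$. For each $j$, take the $p$-admissible column that Lemma~\ref{lem:weights}(b) provides for $W_j$, and multiply it by $\|W_j\|_q$. By convexity these columns together form a $p$-admissible array, and $\re\sum_j\tr(W_j\widehat X_j)\ge1-\epsilon$. Let $W=s^{-1}\sum_k\bar z_kW_{j(k)}$. By \eqref{eq:rem} and \eqref{eq:moment},
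\[
(1-\epsilon)\sqrt\kappa\le\E\re\tr(W\widetilde X)\le2^{-1/p}\bigl(\E\|W\|_q^2\bigr)^{1/2}.
\]
As $s\to\infty$, the matrix $W$ converges in distribution to $\sum_jg_jW_j$, with bounded fourth moments. Letting $s\to\infty$ and then $\epsilon\to0$ gives the inequality.

For sharpness take $W_j=J_j$ as in Section~\ref{sec:hard}. As $d\to\infty$, we have $|g|_2^2/d\to1$ and $\sum_jg_j^2/d\to0$ in mean square. By \eqref{eq:cliff}, half of the singular values of $J(g)/\sqrt d$ tend to $\sqrt2$ and the rest to $0$. Hence $\E\|J(g)\|_q^2/\sum_j\|J_j\|_q^2\to2^{1-2/q}$.
\end{proof}

\subsection{Real matrices}

The problem in \cite{WLL} is stated over $\R$. There we determine the threshold only up to squaring.

\begin{corollary}[Real case]\label{cor:real}
If all matrices and $\lambda$ are real, then Theorem~\ref{thm:main}(b) holds as stated, and Theorem~\ref{thm:main}(a) holds with the factor $4^{1-2/p}+\epsilon$.
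\end{corollary}

\begin{proof}
Proposition~\ref{prop:dist} holds over $\R$ with the same proof. The map $X_1+iX_2\mapsto\bigl[\begin{smallmatrix}X_1&-X_2\\X_2&X_1\end{smallmatrix}\bigr]$ repeats each singular value twice. It thus transfers Theorem~\ref{thm:BRS} to real subspaces, and the proof of hardness goes through.

For the algorithm, extend the real map $\Psi$ complex linearly. If $X=X_1+iX_2$ and $Y=Y_1+iY_2$ with real $X_k,Y_k$, then
\[
\re\tr(\Psi(X)Y)=\tr(\Psi(X_1)Y_1)-\tr(\Psi(X_2)Y_2).
\]
For finite $p$, the Clarkson--McCarthy inequality for $X$ and $\overline X$ gives $\|X_1\|_p^p+\|X_2\|_p^p\le\|X\|_p^p$. By H\"older's inequality,
\[
\|X_1\|_p\|Y_1\|_p+\|X_2\|_p\|Y_2\|_p\le2^{1-2/p}\|X\|_p\|Y\|_p,
\]
which is also clear for $p=\infty$. So passing to the better of the two real pairs loses at most a further factor $2^{1-2/p}$, and the real and complex norms of $\Psi$ differ by at most this factor.
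\end{proof}

For $p=\infty$, the better real factor $2\sqrt2$ follows from \cite{NRV} and Proposition~\ref{prop:dist}.

\section{Conclusion}

Prescribing a partial trace behaves quite differently from prescribing an eigenvalue once we leave the Frobenius norm. For $p>2$, over $\C$ and with nonsingular multipliers, the problem has approximation threshold exactly $2^{1-2/p}$. In particular, unless $\mathrm{P}=\mathrm{NP}$, neither the iteration of \cite{WLL} nor any other deterministic method reaches a smaller fixed factor in polynomial time. The matching algorithm rests on a Grothendieck inequality that is sharp for all Schatten exponents $q\le2\le p$.

We have not determined the threshold over $\R$, for rectangular multipliers, or for $1\le p<2$. In the last case Proposition~\ref{prop:dist} still applies, but it leads to the norms $\|\Psi\|_{p\to p'}$ with $p<2<p'$, which our relaxation does not cover.

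\begin{thebibliography}{99}

\bibitem{BGGLT} V.~Bhattiprolu, M.~Ghosh, V.~Guruswami, E.~Lee, and M.~Tulsiani. Approximability of $p\to q$ matrix norms: generalized Krivine rounding and hypercontractive hardness. In \emph{Proc.\ SODA}, 2019.

\bibitem{BLN} V.~Bhattiprolu, E.~Lee, and A.~Naor. A framework for quadratic form maximization over convex sets through nonconvex relaxations. In \emph{Proc.\ STOC}, 2021.

\bibitem{Blei} R.~C. Blei. A uniformity property for $\Lambda(2)$ sets and Grothendieck's inequality. \emph{Symposia Mathematica}, 22:321--336, 1977.

\bibitem{BRS} J.~Bri\"et, O.~Regev, and R.~Saket. Tight hardness of the non-commutative Grothendieck problem. \emph{Theory Comput.}, 13, 2017. Numbering follows arXiv:1412.4413.

\bibitem{Buchholz} A.~Buchholz. Operator Khintchine inequality in non-commutative probability. \emph{Math. Ann.}, 319:1--16, 2001.

\bibitem{DPS} D.~Damanik, A.~Pushnitski, and B.~Simon. The analytic theory of matrix orthogonal polynomials. \emph{Surv. Approx. Theory}, 4:1--85, 2008.

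\bibitem{F79} J.~J.~F. Fournier. On a theorem of Paley and the Littlewood conjecture. \emph{Ark. Mat.}, 17:199--216, 1979.

\bibitem{F14} J.~J.~F. Fournier. Noncommutative Khintchine and Paley inequalities via generic factorization. arXiv:1407.2578, 2014.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{Haagerup} U.~Haagerup. The Grothendieck inequality for bilinear forms on $C^*$-algebras. \emph{Adv. Math.}, 56:93--116, 1985.

\bibitem{HI} U.~Haagerup and T.~Itoh. Grothendieck type norms for bilinear forms on $C^*$-algebras. \emph{J. Operator Theory}, 34:263--283, 1995.

\bibitem{HM} U.~Haagerup and M.~Musat. On the best constants in noncommutative Khintchine-type inequalities. \emph{J. Funct. Anal.}, 250:588--624, 2007.

\bibitem{Kahan} W.~Kahan. Numerical linear algebra. \emph{Canad. Math. Bull.}, 9:757--801, 1966.

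\bibitem{KFR} J.~Kochanowski, O.~Fawzi, and C.~Rouz\'e. Complexity of mixed Schatten norms of quantum maps. Preprint, 2025.

\bibitem{LL} Z.~Li and L.-H. Lim. Generalized matrix nearness problems. \emph{SIAM J. Matrix Anal. Appl.}, 44:1709--1730, 2023.

\bibitem{LP} F.~Lust-Piquard. A Grothendieck factorization theorem on 2-convex Schatten spaces. \emph{Israel J. Math.}, 79:331--365, 1992.

\bibitem{LX} F.~Lust-Piquard and Q.~Xu. The little Grothendieck theorem and Khintchine inequalities for symmetric spaces of measurable operators. \emph{J. Funct. Anal.}, 244:488--503, 2007.

\bibitem{NRV} A.~Naor, O.~Regev, and T.~Vidick. Efficient rounding for the noncommutative Grothendieck inequality. \emph{Theory Comput.}, 10:257--295, 2014.

\bibitem{Pisier} G.~Pisier. Grothendieck's theorem for noncommutative $C^*$-algebras, with an appendix on Grothendieck's constants. \emph{J. Funct. Anal.}, 29:397--415, 1978.

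\bibitem{PR} S.~Poljak and J.~Rohn. Checking robust nonsingularity is NP-hard. \emph{Math. Control Signals Systems}, 6:1--9, 1993.

\bibitem{Simon} B.~Simon. \emph{Trace Ideals and Their Applications}. American Mathematical Society, second edition, 2005.

\bibitem{TJ} N.~Tomczak-Jaegermann. The moduli of smoothness and convexity and the Rademacher averages of trace classes $S_p$ $(1\le p<\infty)$. \emph{Studia Math.}, 50:163--182, 1974.

\bibitem{WLL} R.~T. Wang, C.-K. Li, and L.-H. Lim. Generalized matrix nearness problems II. arXiv:2605.30181, 2026.

\end{thebibliography}

\end{document}
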